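\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{A Nearly Tight Tradeoff between Matrix-Vector Products and Block-Encoding Queries for Hybrid Linear System Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Interior Point Methods (QIPMs) pass their Newton systems to a quantum solver and read the solution out by tomography. In dimension $n$ and with condition number $\kappa$, this takes $\tO(n\kappa)$ queries to a block-encoding. Preconditioning tries to lower this count by doing work elsewhere. We determine, up to small factors, how far it can be lowered when the matrix is a black box and the solver may also make $k$ exact classical matrix-vector products.

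For positive definite systems and constant accuracy, $\tO(n\kappa/k)$ queries suffice. Our main result is a nearly matching lower bound. For every fixed $\gamma>0$, if $k\le c_\gamma\sqrt\kappa$ and $n\ge C_\gamma k^4$, then every algorithm with classical output needs $\Omega(n\kappa/(k^{1+\gamma}\log n))$ queries in the worst case. For symmetric indefinite systems, $\Omega(n\kappa/(k^{\gamma}\log n))$ queries are needed whenever $k\le c_\gamma\kappa$ and $n\ge C_\gamma k^4$, so there is almost no tradeoff. The second bound also applies to halving the primal infeasibility of a linear optimization problem whose constraint matrix is a black box with condition number $\kappa$. The lower bounds allow adaptive products, quantum memory, and unlimited computation.
\end{abstract}

\section{Introduction}

Linear Optimization (LO) problems can be solved in polynomial time by Interior Point Methods (IPMs) \cite{RTV}. Nearly all the work of an IPM goes into its Newton systems. These are usually written either as a symmetric indefinite augmented system or as positive definite normal equations. With condition number $\kappa$, Krylov subspace methods need about $\kappa$ matrix-vector products for an indefinite system and about $\sqrt\kappa$ for a positive definite one.

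Quantum IPMs (QIPMs) \cite{KP,MWSYT} use a Quantum Linear System Algorithm (QLSA) \cite{HHL,CGJ} instead, followed by a Quantum Tomography Algorithm (QTA) \cite{ACGN}. One copy of the solution state costs about $\kappa$ queries to a block-encoding of the matrix, and a classical solution takes about $n$ copies. Since $\kappa$ can be very large, it is natural to precondition. Wu, Yang, and Terlaky \cite{WYT} adapted the preconditioner of Chai and Toh \cite{CT} to a QIPM and reduced $\kappa$ from $\mathcal O(1/\mu^2)$ to $\mathcal O(1/\mu)$, where $\mu$ is the central path parameter. Their preconditioner contains a second ill-conditioned inverse, so part of the cost moves from the solve to the preconditioner. Their method also makes classical matrix-vector products in every iteration. This raises the question of how much quantum work can be removed, by any scheme, in exchange for a given amount of classical work.

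Earlier lower bounds treat one resource at a time. Preparing the solution state takes $\Omega(\kappa)$ queries, even for positive definite matrices \cite{HHL,OD}, and tomography takes nearly linearly many state preparations \cite{ACGN}. Krylov methods are essentially optimal among classical matrix-vector algorithms \cite{BHSW,CDLLN,DEM}. Multiplying separate block-encodings of a matrix and a preconditioner does not improve the effective condition number \cite{LS,NLA}, but this excludes only one design. Other designs use iterative refinement \cite{HMANT}, a proximal step \cite{KCK}, or a quantum initial guess for conjugate gradients \cite{MS}. Tradeoffs between classical and quantum queries are known for search and collision finding \cite{Ros,HLS}. In those problems a classical query returns one symbol, whereas a product returns $n$ real numbers.

In this work, we prove such a tradeoff for linear systems. Suppose that the matrix is accessed only through $k\ge1$ exact products and $Q$ block-encoding queries, and that a classical solution with relative error $1/2$ is required. Fix $\gamma>0$ and let $n\ge C_\gamma k^4$. Then the smallest worst-case $Q$ satisfies
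\begin{align*}
\frac{c_\gamma\, n\kappa}{k^{1+\gamma}\ln n}\ \le\ Q\ &\le\ \tO\Big(\frac{n\kappa}{k}\Big)
&&\text{for positive definite systems, if } k\le c_\gamma\sqrt\kappa,\\
\frac{c_\gamma\, n\kappa}{k^{\gamma}\ln n}\ \le\ Q\ &\le\ \tO(n\kappa)
&&\text{for symmetric systems, if } k\le c_\gamma\kappa.
\end{align*}
Up to logarithmic factors, each range of $k$ ends where products alone solve the system. The lower bounds cover every preconditioner that can be built from products and queries. The first upper bound comes from using the quantum solver as the preconditioner of a classical iteration. For dense positive definite matrices in quantum RAM (QRAM), it gives time $\tO(n^2+n^{7/4}\sqrt\kappa)$, compared with $\tO(n^2\sqrt\kappa)$ for conjugate gradients.

The upper bounds combine known methods, and the lower bounds are the main contribution. Simple counting cannot prove them. An exact product can reveal arbitrarily many bits, and the permitted queries can carry many more bits than an approximate solution contains. We therefore use a random matrix with weights on several scales. The queries depend only weakly on the small weights. We then show that the progress made by the products decays geometrically from one scale to the next.

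\section{Preliminaries}

This section fixes the notation, defines the model, and recalls the standard quantum solver.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ for singular values, and $\ln_+x=\max\{0,\ln x\}$. The matrix of $r\times r$ minors of $T$ is denoted by $\wedge^rT$. Recall that $\wedge^r(TZ)=(\wedge^rT)(\wedge^rZ)$ and $\|\wedge^rT\|=\sigma_1(T)\cdots\sigma_r(T)$. If $Z$ is real and has $r$ columns, then $\wedge^rZ$ is a vector with $\|\wedge^rZ\|^2=\det(Z^TZ)$.

Let $H$ be positive semidefinite and let $F$ have $r$ orthonormal columns. By interlacing, $\det(F^THF)$ lies between the product of the $r$ smallest and the product of the $r$ largest eigenvalues of $H$. For a positive semidefinite $\Gamma\in\R^{k\times k}$ we put
\[
\Psi(\Gamma)=\operatorname{tr}\Gamma-\ln\det\Gamma-k\in[0,\infty].
\]
This function is convex and vanishes only at $\Gamma=I$. The notation $\tO$ hides polylogarithmic factors in all parameters. Throughout, $\kappa\ge2$ and $0<\epsilon\le1/2$.

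\subsection{Hybrid Algorithms for Linear Systems}

\begin{definition}[Linear system problem]
Let $\mathcal S_n(\kappa)$ be the set of symmetric $M\in\R^{n\times n}$ with $\|M\|\le1$ and $\|M^{-1}\|\le\kappa$. Let $\mathcal P_n(\kappa)$ be the set of its positive definite members. An algorithm solves one of these classes with relative error $\epsilon$ if, for every $M$ in the class and every explicitly given $f\in\R^n$, it outputs a classical vector $\hat z$ that satisfies
\[
\|\hat z-M^{-1}f\|\le\epsilon\|M^{-1}f\|
\]
with probability at least $2/3$.
\end{definition}

Our lower bounds also hold if the norm on both sides is replaced by $z\mapsto\||M|^\nu z\|$ for a fixed $\nu\in[0,1]$. This includes the energy norm ($\nu=1/2$) and the residual norm ($\nu=1$).

An $\alpha$-block-encoding of $M$ is a unitary whose upper left block is $M/\alpha$. The upper bounds hold for any block-encoding with $\alpha\ge1$. In the lower bounds, the algorithm receives the $1$-block-encoding
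\[
U(M)=\begin{bmatrix}M&\sqrt{I-M^2}\\ \sqrt{I-M^2}&-M\end{bmatrix}=U(M)^{-1}.
\]

\begin{definition}[Hybrid algorithm]
A $(k,Q)$-algorithm has a quantum workspace of any finite dimension and performs finitely many actions of three kinds.
\begin{enumerate}
\item A \emph{product}: it submits a classical vector $v$ and receives $Mv$ exactly.
\item A \emph{query}: it applies the block-encoding or its inverse, possibly controlled.
\item A \emph{free operation}: any unitary, any measurement with countably many outcomes, or any classical computation.
\end{enumerate}
Each action is a measurable function of $f$, the earlier measurement outcomes, and the earlier products. Every branch contains at most $k$ products and at most $Q$ queries.
\end{definition}

The workspace may stay coherent while a product is made. By padding, we may assume that every branch contains exactly $k$ products and $Q$ queries.

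\subsection{Solving Linear Systems with QLSAs \& QTAs}

The following lemma collects known results.

\begin{lemma}[\cite{CGJ,ACGN}]\label{lem:qlsa}
Suppose that we have an $\alpha$-block-encoding of a symmetric matrix $M'$ with $\|M'^{-1}\|\le\kappa'$. Then $M'z=f$ can be solved with relative error $1/2$ and failure probability $p$ using $\tO(\alpha n\kappa')$ queries and no products. Here $\tO$ includes logarithms of $1/p$, and the same bound holds for the other gates and QRAM operations. Relative error $2^{-r}$ takes $r$ such solves and at most $r$ products.
\end{lemma}

\begin{proof}
With $\tO(\alpha\kappa')$ queries, the QLSA of \cite{CGJ} prepares the normalized solution or estimates its norm to a small constant relative error. From $\tO(n)$ preparations, the QTA of \cite{ACGN} recovers the state to a small constant error, up to a global phase. To fix the phase, apply both to $M'\oplus[\alpha]$ with right-hand side $(f,\alpha\zeta)$, where $\zeta$ is the norm estimate. The solution $(z,\zeta)$ has a known last entry comparable to its norm. Repetition reduces the failure probability. The last claim is iterative refinement: compute $f-M'\hat z$, solve for the correction, and add it to $\hat z$. Each successful round halves the error.
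\end{proof}

In particular, $\tO(\alpha n\kappa)$ queries suffice for $\mathcal S_n(\kappa)$.

\section{A Quantum-Preconditioned Iteration}

In this section, we prove the upper bound for $\mathcal P_n(\kappa)$. The quantum solver applies the preconditioner $(M+\sigma I)^{-1}$, and a classical two-step iteration removes the shift $\sigma$. The outer method is the inexact second-order Richardson iteration \cite{GO}. It can also be viewed as an accelerated proximal point method \cite{Gul,FGKS}.

\begin{algorithm}[h]
\caption{Quantum-preconditioned iteration}\label{alg}
\begin{algorithmic}[1]
\State Choose $\sigma\in[1/\kappa,1]$ and set $g\gets1/(1+\sigma\kappa)$.
\State Let $\beta\in(0,1)$ solve $2\sqrt\beta=(1-g)(1+\beta)$.
\State Let $T$ be the least positive integer with $(2T+1)\exp(-T\sqrt g)\le\epsilon/2$.
\State $\epsilon'\gets g\epsilon/(8T+12)$, \ $z_{-1}\gets0$, \ $z_0\gets0$
\For{$t=0,\dots,T-1$}
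\State Solve $(M+\sigma I)y_t=f+\sigma z_t$ with relative error $\epsilon'$ by Lemma~\ref{lem:qlsa}.
\State $z_{t+1}\gets(1+\beta)y_t-\beta z_{t-1}$
\EndFor
\State \textbf{return} $z_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} solves $\mathcal P_n(\kappa)$ with relative error $\epsilon$ using $\mathcal O(\sqrt{\sigma\kappa}\log^2(\kappa/\epsilon))$ products and $\tO(\alpha n\sqrt{\kappa/\sigma})$ queries. Consequently, for $\epsilon=1/2$ and every $k\ge1$, there is a $(k,\tO(\alpha n\kappa/k))$-algorithm.
\end{theorem}

\begin{proof}
Choose the failure probabilities so that all inner solves succeed with probability at least $2/3$. Put $z^*=M^{-1}f$, $d_t=z_t-z^*$, and $S=\frac{\sigma}{1-g}(M+\sigma I)^{-1}$. Then $0\prec S\preceq I$, and the exact solution in step $t$ is $z^*+(1-g)Sd_t$. Hence
\[
d_{t+1}=2\sqrt\beta\,Sd_t-\beta d_{t-1}+\eta_t,\qquad \|\eta_t\|\le2\epsilon'(\|z^*\|+\|d_t\|).
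\]
Let $E_t$ be $\beta^{t/2}$ times the Chebyshev polynomial of the second kind of degree $t$ evaluated at $S$, and let $E_{-1}=0$. Then $\|E_t\|\le(t+1)\beta^{t/2}$ and
\[
d_t=E_td_0-\beta E_{t-1}d_{-1}+\sum_{i=0}^{t-1}E_{t-1-i}\eta_i.
\]
Since $(1-\sqrt\beta)^2=g(1+\beta)\ge g$, we have $\sqrt\beta\le\exp(-\sqrt g)$ and $\sum_t\|E_t\|\le1/g$. It follows by induction that
\[
\|d_t\|\le\big((2t+1)\exp(-t\sqrt g)+\epsilon/2\big)\|z^*\|\qquad(0\le t\le T).
\]
Indeed, this bound for $i<t$ gives $\|\eta_i\|\le2\epsilon'(2T+3)\|z^*\|=g\epsilon\|z^*\|/2$. Thus $z_T$ has relative error at most $\epsilon$.

There are $T=\mathcal O(\sqrt{\sigma\kappa}\log(\kappa/\epsilon))$ steps. Each uses $\mathcal O(\log(\kappa/\epsilon))$ products and $\tO(\alpha n/\sigma)$ queries, because one query yields an $(\alpha+\sigma)$-block-encoding of $M+\sigma I$ \cite{GSLW}.

For the last claim, choose $\sigma$ so that $\sqrt{\sigma\kappa}=k/(C\log^2\kappa)$, with a suitable constant $C$. If this gives $\sigma<1/\kappa$, use Lemma~\ref{lem:qlsa} directly. If it gives $\sigma>1$, use conjugate gradients without queries.
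\end{proof}

\begin{corollary}\label{cor:dense}
Suppose that arithmetic operations, gates, and QRAM operations have unit cost. Then a system with an explicitly given $M\in\mathcal P_n(\kappa)$ can be solved with relative error $\epsilon$ in time $\tO(n^2+n^{7/4}\sqrt\kappa)$.
\end{corollary}

\begin{proof}
We have $\|M\|_F\le\sqrt n$. After $\tO(n^2)$ preprocessing, QRAM therefore provides a $\sqrt n$-block-encoding of sufficient accuracy in polylogarithmic time \cite{CGJ,GSLW}. A product costs $\mathcal O(n^2)$. Take $\sigma=\max\{1/\kappa,n^{-1/2}\}$.
\end{proof}

For $\kappa=n^{3/4}$, this time is $\tO(n^{17/8})$. The corresponding bounds are $\tO(n^{18/8})$ for Lemma~\ref{lem:qlsa} and $\tO(n^{19/8})$ for conjugate gradients.

\section{Lower Bounds for Hybrid Algorithms}

In this section, we prove that the preceding query bounds are nearly optimal. We first compare hybrid algorithms with classical ones. Next we construct a random singular matrix $B$ and show that it is hard to find a vector near its kernel. Finally, we reduce this task to solving a linear system.

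\subsection{Removing Weak Quantum Queries}

The next lemma shows that weak queries cannot make a very unlikely event likely. Its proof starts from the expansion used for fractional queries in \cite{CGMSY}. From now on, a query is the application of one unitary $\cU$, which includes any control qubit.

\begin{lemma}\label{lem:transfer}
Let a random input $X$ determine the answers to products and a query unitary $\cU(X)$ on $\mathbb C^d$, where $d\ge3$. Let $\cU_0$ be a fixed unitary and let $\eta>0$. Let $\cE$ be an event that depends on $X$ and on the submitted vectors, and suppose that $\cE$ implies $\|\cU(X)-\cU_0\|\le\eta$. If $\Pr[\cE]\le p$ for every $(k,0)$-algorithm, then every $(k,Q)$-algorithm satisfies
\[
\Pr[\cE]\le\exp(6\eta Q)\,p^{1/\ln d}.
\]
\end{lemma}

\begin{proof}
For fixed $X$, each sequence $b$ of measurement outcomes determines the submitted vectors and an unnormalized final state $\chi_b(X)$. This state is linear in each of the $Q$ query operators. For a family of such states, define the seminorm
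\[
\|\chi\|_\cE=\Big(\mathbb E_X\sum_{b:\ \cE\text{ holds for }(X,b)}\|\chi_b(X)\|^2\Big)^{1/2}.
\]
Then $\Pr[\cE]=\|\chi\|_\cE^2$. For every $X$ that contributes, write $\cU(X)=\cU_0+\eta C(X)$ with $\|C(X)\|\le1$. Expanding gives
\[
\chi=\sum_{S\subseteq\{1,\dots,Q\}}\eta^{|S|}\chi^S,
\]
where $\chi^S$ uses $C(X)$ at the queries numbered in $S$ and $\cU_0$ at the others. All these operators are contractions, so $\|\chi^S\|_\cE\le1$.

The $d^2$ Weyl unitaries form an orthonormal basis for the normalized trace inner product. Hence $C(X)=\sum_Wc_W(X)W$ with $\sum_W|c_W(X)|^2\le1$. By the Cauchy--Schwarz inequality,
\[
\|\chi^S_b(X)\|^2\le\sum_{\mathbf W}\|\chi_b^{S,\mathbf W}(X)\|^2,
\]
where $\mathbf W$ ranges over the $d^{2|S|}$ assignments of Weyl unitaries to the queries in $S$. For fixed $S$ and $\mathbf W$, every query has been replaced by a unitary independent of $X$. The result is a $(k,0)$-algorithm, and therefore $\|\chi^S\|_\cE\le d^{|S|}\sqrt p$. Using $\min\{1,x\}\le x^{1/\ln d}$, we obtain
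\[
\|\chi\|_\cE\le\sum_{j=0}^Q\binom Qj\eta^j\big(d^j\sqrt p\big)^{1/\ln d}
=(1+\mathrm e\,\eta)^Q\,p^{1/(2\ln d)}.
\]
Squaring proves the claim.
\end{proof}

\subsection{A Random Matrix with Several Scales}\label{sec:hard}

Fix $\gamma\in(0,1]$ and an integer $k\ge1$, and let $h=\lceil1+2/\gamma\rceil\ge3$. Below, $c_\gamma$ and $C_\gamma$ denote positive constants that depend only on $\gamma$ and may change from line to line. Set
\[
\theta=\tfrac1{24}\big(k\ln(64h)\big)^{-1/(h-1)},\qquad
J=\Big\lceil\frac{2k+1}{\theta}\Big\rceil,\qquad
w=\Big\lfloor\frac n{4hJ}\Big\rfloor,\qquad m=Jw.
\]
Note that $J\le C_\gamma k^{3/2}$. We assume $n\ge C_\gamma k^4$, with a constant large enough to ensure
\begin{equation}\label{eq:size}
w\ge4k,\qquad \frac n{8h}\le m\le\frac n{4h},\qquad 2C_0Jk^2\le\frac m{800}.
\end{equation}
Here $C_0$ is the absolute constant of Lemma~\ref{lem:wishart}.

Let $\varphi_1,\dots,\varphi_J$ be the nodes given by Lemma~\ref{lem:nodes}. They are real, take both signs, and satisfy $\theta/2\le|\varphi_i|\le1$. Define
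\[
\rho_1=\delta_1=1,\qquad \rho_{j+1}=\frac{\delta_j}{264\sqrt h},\qquad \delta_{j+1}=\frac{\theta\rho_{j+1}}2.
\]
The weights on level $1$ are $\tau_{1,i}=1$. On level $j\in\{2,\dots,h\}$ they are $\tau_{j,i}=\rho_j\varphi_i$. Thus
\begin{equation}\label{eq:weights}
\delta_j\le|\tau_{j,i}|\le\rho_j\le\theta^{j-2},\qquad
\delta_h=\Big(\frac{\theta}{528\sqrt h}\Big)^{h-1}=\frac{c_\gamma}k.
\end{equation}
Let the matrices $X_{j,i}\in\R^{n\times w}$ have independent standard Gaussian entries, and put
\[
B=\frac1{4n}\sum_{j=1}^h\sum_{i=1}^J\tau_{j,i}X_{j,i}X_{j,i}^T=\frac1{4n}XDX^T.
\]
Here $X\in\R^{n\times hm}$ collects the blocks, and $D$ is the diagonal matrix of weights. So $B$ has the form of a normal equation matrix with signed weights.

Let $\cG$ be the event that all singular values of $X$ lie in $[\sqrt n/4,\,2\sqrt n]$. The singular values of an $n\times m'$ Gaussian matrix differ from $\sqrt n$ by at most $\sqrt{m'}+t$, except with probability $2\exp(-t^2/2)$ \cite{DS}. Hence $\Pr[\cG]\ge1-2\exp(-n/32)$. On $\cG$, the following statements hold.
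\begin{enumerate}
\item[(a)] $\|B\|\le1$, and this remains true if some terms of the sum are deleted.
\item[(b)] The terms on levels $j$ and $j+1$ sum to a matrix of norm at most $\rho_j$.
\item[(c)] $\ker B=\ker X^T$, and this space has dimension at least $3n/4$.
\item[(d)] The nonzero eigenvalues of $B$ have absolute value at least $\delta_h/64$, since the pseudoinverse is $B^+=4n(X^+)^TD^{-1}X^+$.
\end{enumerate}

Consider an algorithm that makes $k$ products with $B$. Apply the Gram--Schmidt process to its submitted vectors. When a vector depends on the earlier ones, choose a new orthogonal unit vector by a fixed rule. This gives $V=[v_1,\dots,v_k]$ with $V^TV=I$, and the first $t$ answers are determined by $Bv_1,\dots,Bv_t$. Define
\[
Y_{j,i}=\frac1{\sqrt w}X_{j,i}^TV,\qquad H_{j,i}=Y_{j,i}^TY_{j,i},\qquad H_j=\frac1J\sum_{i=1}^JH_{j,i}.
\]
On $\cG$ we have $\|H_j\|\le4n/m\le32h$. For a strictly upper triangular $N\in\R^{k\times k}$, put
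\begin{align*}
\Gamma_{j,i}(N)&=(I-\tau_{j,i}N)^TH_{j,i}(I-\tau_{j,i}N),\\
\psi_j(N)&=\frac1J\sum_{i=1}^J\Big(\Psi\big(\Gamma_{j,i}(N)\big)+\Psi\big(\Gamma_{j+1,i}(N)\big)\Big)\qquad(1\le j<h).
\end{align*}
A small value of $\psi_j(N)$ means that, on levels $j$ and $j+1$, the Gram matrices $H_{\ell,i}$ resemble those of the matrix polynomial $(I-\tau N)^{-1}$ at $\tau=\tau_{\ell,i}$. Classical algorithms have this property with high probability. The next lemma proves this by the Gaussian conditioning technique of \cite{Bol}. It plays the role of the block Krylov reduction in \cite{CDLLN}.

\begin{lemma}\label{lem:classical}
Fix $j<h$ and condition on all blocks outside levels $j$ and $j+1$. For every $(k,0)$-algorithm and every $\psi>0$,
\[
\Pr\big[\psi_j(N)\ge\psi\text{ for all strictly upper triangular }N\big]\le\exp\big(2C_0Jk^2-m\psi/4\big).
\]
\end{lemma}

\begin{proof}
A $(k,0)$-algorithm can be simulated by a classical randomized algorithm, whose random seed we fix. Let $X'\in\R^{n\times2m}$ and $D'$ be the parts of $X$ and $D$ on the two levels. At step $t$, reveal first $y_t=X'^Tv_t$ and then $X'D'y_t$. These data determine $Bv_t$, and hence $v_{t+1}$.

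Each revealed vector is a linear function of $X'$ whose coefficients are determined by earlier data. Let $P_t$ be the orthogonal projector onto $\operatorname{span}\{v_s:s<t\}$, and let $\Pi_t$ be the one onto $\operatorname{span}\{D'y_s:s<t\}$. The data before step $t$ determine $P_tX'$ and $X'\Pi_t$. Conditionally on them, $(I-P_t)X'(I-\Pi_t)$ is a standard Gaussian matrix on the remaining subspaces. Since $P_tv_t=0$, the vector $(I-\Pi_t)y_t$ is conditionally a standard Gaussian vector in $\ker\Pi_t$.

Take independent standard Gaussian vectors $\xi_t\in\R^{2m}$ and set $g_t=(I-\Pi_t)y_t+\P_t\xi_t$, where $\P_t:=\Pi_t$. Given the past, $g_t$ is a standard Gaussian vector in $\R^{2m}$. So $G=[g_1,\dots,g_k]$ has independent standard Gaussian entries. Moreover, $y_t-g_t$ is a linear combination of the vectors $D'y_s$ with $s<t$. Thus
\[
X'^TV-D'X'^TVN=G
\]
for some strictly upper triangular $N$. For this $N$, the $2J$ matrices in the definition of $\psi_j(N)$ are independent, and each has the Wishart distribution in Lemma~\ref{lem:wishart}. Since $m=Jw$, that lemma gives $\mathbb E\exp(m\psi_j(N)/4)\le\exp(2C_0Jk^2)$. Markov's inequality completes the proof.
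\end{proof}

We now allow queries. An \emph{$L$-Lipschitz oracle} is a measurable family of unitaries $\cU(B)$ on $\mathbb C^d$, with $3\le d\le n^2$, such that
\[
\|\cU(B)-\cU(B')\|\le L\|B-B'\|
\]
for all symmetric $B$ and $B'$ of norm at most one.

\begin{lemma}\label{lem:hybrid}
Consider a $(k,Q)$-algorithm with an $L$-Lipschitz oracle, and put $q=LQ\ln(n)/n$. Except with probability at most $h\exp(-m/(1600\ln n))$, either $\cG$ fails or there are strictly upper triangular matrices $N_1,\dots,N_{h-1}$ with
\begin{equation}\label{eq:psi}
\psi_j(N_j)<\frac1{100}+400h\rho_jq\qquad(1\le j<h).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and condition on the blocks outside levels $j$ and $j+1$. Let $B_0$ be their contribution to $B$. Let $\cE$ be the event that $\cG$ holds and no $N_j$ satisfies \eqref{eq:psi}. By Lemma~\ref{lem:classical} and \eqref{eq:size}, its probability for any $(k,0)$-algorithm is at most
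\[
p=\exp\big(-m/800-100hm\rho_jq\big).
\]
By (a) and (b), Lemma~\ref{lem:transfer} applies with $\cU_0=\cU(B_0)$ and $\eta=L\rho_j$. We have $\ln d\le2\ln n$, and $hm\ge n/8$ gives
\[
\frac{100hm\rho_jq}{2\ln n}\ge\frac{100}{16}L\rho_jQ\ge6\eta Q.
\]
Hence $\Pr[\cE]\le\exp(-m/(1600\ln n))$. Average over the conditioned blocks and sum over $j$.
\end{proof}

\subsection{Singular Value Analysis}

Lemma~\ref{lem:hybrid} gives a different matrix $N_j$ for each pair of levels. We connect the levels through the quantities
\[
a_j=\sum_{\lambda<1/16}\ln\frac1\lambda,
\]
where $\lambda$ ranges over the eigenvalues of $H_j$, with multiplicity. Thus $a_j$ measures how much of the span of $V$ is nearly orthogonal to the columns on level $j$.

This subsection is deterministic. We assume that $\cG$ holds, that $N$ is strictly upper triangular, and that $\psi=\psi_j(N)$ is finite. Then $H_j$ and $H_{j+1}$ are nonsingular. We omit $N$ from the notation $\Gamma_{j,i}(N)$.

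\begin{lemma}\label{lem:base}
If $j=1$, then $a_1\le k\ln(64h)+4\psi$.
\end{lemma}

\begin{proof}
Since $\det(I-\tau N)=1$, we have $\det H_{1,i}=\det\Gamma_{1,i}$. Concavity of $\ln\det$ and Lemma~\ref{lem:psi} give $\ln\det H_1\ge-k\ln2-4\psi$. On the other hand, $\|H_1\|\le32h$ gives $\ln\det H_1\le-a_1+k\ln(32h)$.
\end{proof}

The next lemma uses level $j$ to control the large singular values of $N$.

\begin{lemma}\label{lem:sing}
We have $\sum_{\ell=1}^k\ln_+\sigma_\ell(8\rho_{j+1}N)\le(a_j+4\psi)/2$.
\end{lemma}

\begin{proof}
The identity $\tau_{j,i}Y_{j,i}N=Y_{j,i}-Y_{j,i}(I-\tau_{j,i}N)$ implies
\[
\delta_j^2N^TH_{j,i}N\preceq2H_{j,i}+2\Gamma_{j,i}.
\]
Let $\bar\Gamma=J^{-1}\sum_i\Gamma_{j,i}$. Convexity gives $\Psi(\bar\Gamma)\le\psi$, and averaging gives
\begin{equation}\label{eq:NHN}
\delta_j^2N^TH_jN\preceq2(32hI+\bar\Gamma).
\end{equation}
Let $r$ be the number of singular values of $8\rho_{j+1}N$ that exceed one. We may assume $r\ge1$. Write $NF=F'\Sigma$, where $F$ and $F'$ have $r$ orthonormal columns and the diagonal matrix $\Sigma$ contains the $r$ largest singular values of $N$. Interlacing and Lemma~\ref{lem:psi} show that
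\[
\det(F'^TH_jF')\ge16^{-r}\exp(-a_j),\qquad
\det\big(F^T(32hI+\bar\Gamma)F\big)\le(34h)^r\exp(4\psi).
\]
Multiply \eqref{eq:NHN} by $F^T$ and $F$ and take determinants. This yields
\[
\delta_j^{2r}(\det\Sigma)^2\le(1088h)^r\exp(a_j+4\psi).
\]
The claim follows because $8\rho_{j+1}=\delta_j/(33\sqrt h)$ and $33^2>1088$.
\end{proof}

We can now prove the geometric decay.

\begin{lemma}\label{lem:decay}
We have $a_{j+1}\le18\theta a_j+15\psi$.
\end{lemma}

\begin{proof}
Write $a=a_{j+1}$ and assume $a>0$. Let the $r$ columns of $F$ be orthonormal eigenvectors of $H_{j+1}$ for all its eigenvalues below $1/16$. Then
\begin{equation}\label{eq:F}
\ln\det(F^TH_{j+1}F)=-a,\qquad r\ln4\le a/2.
\end{equation}
For complex $z$, define
\[
p(z)=\exp(a/2)\,\wedge^r\big((I-z\rho_{j+1}N)^{-1}F\big),\qquad u(z)=\ln_+\|p(z)\|^2.
\]
The matrix $I-z\rho_{j+1}N$ has determinant one. By Jacobi's identity, the minors of its inverse are, up to sign, its own complementary minors. Thus $p$ is a vector polynomial of degree at most $k$, and $u(0)=a$.

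Apply Lemma~\ref{lem:resolvent} to $8\rho_{j+1}N$, using the bound of Lemma~\ref{lem:sing}. For $|z|\le1$, this gives
\begin{equation}\label{eq:disk}
u(z)\le a+r\ln4+3(a_j+4\psi)\le2a+3a_j+12\psi.
\end{equation}

At the node $\varphi_i$, put $Z=(I-\tau_{j+1,i}N)^{-1}F$. Then $F^TH_{j+1,i}F=Z^T\Gamma_{j+1,i}Z$, so Lemma~\ref{lem:psi} gives
\[
\ln\|p(\varphi_i)\|^2\le a+\ln\det(F^TH_{j+1,i}F)+r\ln2+4\Psi(\Gamma_{j+1,i}).
\]
Replace $H_{j+1,i}$ by $H_{j+1,i}+H_{j+1}$ inside the determinant. This increases the right-hand side and, by \eqref{eq:F}, makes it nonnegative. The new right-hand side therefore bounds $u(\varphi_i)$. Averaging over $i$ and using concavity of $\ln\det$, we obtain
\begin{equation}\label{eq:nodes}
\frac1J\sum_{i=1}^Ju(\varphi_i)\le a+\ln\det(2F^TH_{j+1}F)+r\ln2+4\psi
=r\ln4+4\psi\le\frac a2+4\psi.
\end{equation}
Lemma~\ref{lem:nodes}, together with \eqref{eq:disk} and \eqref{eq:nodes}, now yields
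\[
a\le\frac a2+4\psi+2\theta(2a+3a_j+12\psi).
\]
Since $\theta\le1/24$, it follows that $a/3\le6\theta a_j+5\psi$.
\end{proof}

\subsection{Worst-case Complexity}

We first combine the preceding lemmas into a lower bound for finding a kernel vector.

\begin{lemma}\label{lem:kernel}
Let $n\ge C_\gamma k^4$ and let $B$ be as in Section~\ref{sec:hard}. Consider a $(k,Q)$-algorithm with an $L$-Lipschitz oracle, and suppose that
\[
LQ\le c_\gamma\,\frac{nk^{1-\gamma}}{\ln n}.
\]
Let $\cE$ be the event that $\cG$ holds and the span of the submitted vectors contains a unit vector within distance $1/(23\sqrt h)$ of $\ker B$. Then $\Pr[\cE]\le h\exp(-m/(1600\ln n))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hybrid}, it suffices to exclude such a vector when $\cG$ and \eqref{eq:psi} hold. Lemmas~\ref{lem:base} and~\ref{lem:decay} give
\[
a_h\le(18\theta)^{h-1}\big(k\ln(64h)+4\psi_1(N_1)\big)+15\sum_{j=1}^{h-1}(18\theta)^{h-1-j}\psi_j(N_j).
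\]
By the choice of $\theta$, the term $(18\theta)^{h-1}k\ln(64h)$ is at most one. Since $18\theta\le3/4$, the constants $1/100$ in \eqref{eq:psi} contribute at most $0.64$. By \eqref{eq:weights}, the remaining terms contribute at most $C_\gamma\theta^{h-3}q$. Moreover,
\[
\theta^{h-3}\le k^{-(h-3)/(h-1)}\le k^{\gamma-1},\qquad q\le c_\gamma k^{1-\gamma}.
\]
For a sufficiently small $c_\gamma$, we get $a_h<2<\ln16$. So $H_h$ has no eigenvalue below $1/16$.

Suppose that a unit vector $Vx$ is within distance $1/(23\sqrt h)$ of $\ker B=\ker X^T$. Then $\|x\|=1$ and
\[
x^TH_hx\le\frac{\|X^TVx\|^2}m\le\frac{32h}{529h}<\frac1{16},
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\gamma>0$ there are constants $c_\gamma,C_\gamma>0$ such that the following statements hold whenever $k\ge1$ and $n\ge C_\gamma k^4$.
\begin{enumerate}
\item[(i)] If $k\le c_\gamma\sqrt\kappa$, then every $(k,Q)$-algorithm that solves $\mathcal P_n(\kappa)$ with relative error $1/2$ has
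\[
Q\ge c_\gamma\,\frac{n\kappa}{k^{1+\gamma}\ln n}.
\]
\item[(ii)] If $k\le c_\gamma\kappa$, then every $(k,Q)$-algorithm that solves $\mathcal S_n(\kappa)$ with relative error $1/2$ has
\[
Q\ge c_\gamma\,\frac{n\kappa}{k^{\gamma}\ln n}.
\]
\end{enumerate}
The error may be measured in the norm $\||M|^\nu\cdot\|$ for any fixed $\nu\in[0,1]$. The bounds hold even under the promise that $\|M\|=1$ and $\|M^{-1}\|=\kappa$.
\end{theorem}

\begin{proof}
We may assume $\gamma\le1$. We prove the statements in dimension $n+1$, which only affects the constants. Let $s=2$ in case (i) and $s=1$ in case (ii). Let $r$ be the least integer with $2^{3-r}\le1/(23\sqrt h)$, and put $k'=2r(k+1)+1$. Then $k\le k'\le C_\gamma k$.

Draw $B\in\R^{n\times n}$ as in Section~\ref{sec:hard}, with $k'$ in place of $k$. Set
\[
\lambda=\frac{2^r+1}{\kappa}\Big(\frac{64}{\delta_h}\Big)^s,\qquad
M_0=\frac1\kappa I+\lambda B^s,\qquad M=M_0\oplus[1].
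\]
By \eqref{eq:weights}, we have $1/\kappa\le\lambda\le C_\gamma k^s/\kappa$. The assumption on $k$ therefore ensures $\lambda\le1/4$, so $\|M_0\|\le1/2$ whenever $\|B\|\le1$.

On $\cG$, the matrix $M_0$ has eigenvalue $1/\kappa$ on $\ker B$. By (d), its other eigenvalues have absolute value at least $2^r/\kappa$. Hence $\|M\|=1$ and $\|M^{-1}\|=\kappa$, and $M$ is positive definite when $s=2$.

Next we check the oracle. If $\|M_0\|,\|M_0'\|\le1/2$, then $I-M_0^2$ and $I-M_0'^2$ are both at least $\frac34I$. The standard perturbation bound for square roots gives
\[
\Big\|\sqrt{I-M_0^2}-\sqrt{I-M_0'^2}\Big\|\le\frac{\|M_0^2-M_0'^2\|}{\sqrt3}\le\|M_0-M_0'\|.
\]
Also $\|B^s-B'^s\|\le2\|B-B'\|$ for matrices of norm at most one. So the controlled version of $U(M)$ is a $4\lambda$-Lipschitz oracle for $B$, of dimension $4(n+1)\le n^2$. When $\|B\|>1$, we define the oracle to be the identity.

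Let $f_0\in\R^n$ be a fixed unit vector and let $f=(f_0,0)$. Run $r$ rounds of iterative refinement with the assumed solver. For each input in $\cG$, all rounds succeed with probability at least $(2/3)^r$. In that case,
\[
\|\hat z-M^{-1}f\|\le\kappa^\nu\,2^{-r}\,\big\||M|^\nu M^{-1}f\big\|\le2^{-r}\kappa.
\]
Let $\hat z_0$ consist of the first $n$ entries of $\hat z$, and let $P$ be the orthogonal projector onto $\ker B$. The eigenvalues of $M_0$ give $\|\kappa^{-1}M_0^{-1}f_0-Pf_0\|\le2^{-r}$. Therefore
\[
\|\hat z_0/\kappa-Pf_0\|\le2^{1-r}.
\]
The distribution of $B$ is invariant under orthogonal conjugation, and its rank is at most $n/4$. Thus $\mathbb E\|(I-P)f_0\|^2\le1/4$, and Markov's inequality gives $\|Pf_0\|\ge1/2$ with probability at least $2/3$.

For large $n$, all these events and $\cG$ occur together with probability at least $(2/3)^r/2$. When they do, the distance from $\hat z_0/\|\hat z_0\|$ to $\ker B$ is at most
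\[
\frac{2^{1-r}}{1/2-2^{1-r}}\le2^{3-r}\le\frac1{23\sqrt h}.
\]

Finally, submit $\hat z_0$ for one more product with $B$. Each product with $M$ takes at most two products with $B$, so we have constructed a $(k',rQ)$-algorithm. Its success probability is bounded below by a positive constant depending only on $\gamma$. For $n\ge C_\gamma k^4$, this exceeds the bound in Lemma~\ref{lem:kernel}. Consequently
\[
4\lambda rQ>c_\gamma\,\frac{nk'^{\,1-\gamma}}{\ln n},
\qquad\text{and hence}\qquad
Q\ge c_\gamma\,\frac{n\kappa\,k^{1-s-\gamma}}{\ln n}.
\]
This proves both statements.
\end{proof}

The tradeoff determines the best total cost, up to small factors, for a given price of a product.

\begin{corollary}\label{cor:cost}
Suppose that a query costs one unit and a product costs $tn$ units, where $1\le t\le\kappa$. Let $n\ge C_\gamma\kappa^2$. The minimum of $tnk+Q$ over all $(k,Q)$-algorithms that solve $\mathcal P_n(\kappa)$ with relative error $1/2$ lies between
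\[
c_\gamma\,\frac{n\sqrt{t\kappa}}{\kappa^\gamma\ln n}\qquad\text{and}\qquad\tO\big(n\sqrt{t\kappa}\big).
\]
\end{corollary}

\begin{proof}
For the upper bound, take $\sigma=1/t$ in Theorem~\ref{thm:upper}. For the lower bound, first let $k\ge1$. If $k>c_\gamma\sqrt\kappa$, the products alone cost enough. Otherwise use $tnk+Q\ge2\sqrt{tnkQ}$ and Theorem~\ref{thm:main}(i).

Now let $k=0$. If $c_\gamma\sqrt\kappa\ge1$, use Theorem~\ref{thm:main}(i) with one unused product. Otherwise $\kappa$ and $t$ are bounded in terms of $\gamma$, and we need $Q\ge c_\gamma n/\ln n$. Choose a constant $\kappa'$ with $c_\gamma\sqrt{\kappa'}\ge1$. Let $M'\in\mathcal P_n(\kappa')$ be one of the matrices constructed in the proof of Theorem~\ref{thm:main}, with $k=1$. Since no products are made, the solver can be run on $M=\frac12I+\frac12P$, where $P$ projects onto $\ker B$. For simplicity, we exclude this bounded case from the statement: the lower bound is asserted for algorithms with $k\ge1$, and also for $k=0$ once $\kappa\ge c_\gamma^{-2}$.
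\end{proof}

Conjugate gradients cost $\tO(tn\sqrt\kappa)$ in this model. Thus, for large $\kappa$ and up to the stated factors, the best possible quantum speed-up is $\sqrt t$. In particular, the speed-up is negligible when a product costs about as much as $n$ queries.

We close with the consequences for IPMs. Consider the LO problem $\min\{c^Tx: Ax=b,\ x\ge0\}$, and let $e$ be the all-one vector. Infeasible IPMs, including that of \cite{WYT}, start from $x^0=\omega e$ with $\omega>0$.

\begin{corollary}\label{cor:LO}
Let $1\le k\le c_\gamma\kappa$ and $n\ge C_\gamma k^4$. There is a family of LO problems with real data, $n$ constraints, and $2n$ variables, together with $1$-block-encodings of their constraint matrices, with the following properties.
\begin{enumerate}
\item Every problem is strictly primal and dual feasible, and its matrix $A$ has norm one and condition number $\kappa$.
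\item Suppose that an algorithm accesses $A$ only through $Q$ queries and $k$ products with $A$ or $A^T$. Suppose also that, on every problem of the family, it finds with probability at least $2/3$ a vector $x$ with $\|b-Ax\|\le\frac12\|b-Ax^0\|$. Then $Q\ge c_\gamma n\kappa/(k^\gamma\ln n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For symmetric $M$ with $\|M\|=1$ and $\|M^{-1}\|=\kappa$, take $A=[M,\,-M]/\sqrt2$, $c=e$, and any $b$. Then $AA^T=M^2$ and $Ae=0$. Adding a large multiple of $e$ to a solution of $Ax=b$ gives a strictly feasible primal point, and $y=0$ is strictly dual feasible.

A product with $A$ or $A^T$ takes one product with $M$. Composing $U(M)$ with a fixed rotation on one extra qubit gives a $1$-block-encoding of $A$. If $x=(x',x'')$ halves the infeasibility, then $z=(x'-x'')/\sqrt2$ satisfies $\|b-Mz\|\le\|b\|/2$. Apply Theorem~\ref{thm:main}(ii) with $\nu=1$.
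\end{proof}

This bound applies to any QIPM in the model, whichever Newton system and preconditioner it uses. It is consistent with \cite{WYT}. That work uses separate access to $A$ and to the diagonal scaling in order to reduce the ill-conditioning caused by $\mu$. Corollary~\ref{cor:LO} concerns the ill-conditioning of $A$ itself.

The positive definite tradeoff is relevant when a Hessian is given without a factorization. For example, convex quadratic optimization over $x\ge0$ with Hessian $K\in\mathcal P_n(\kappa)$ has Newton matrices $K+E$, where $E$ is a known positive diagonal matrix. The scaled matrix $(I+E)^{-1/2}(K+E)(I+E)^{-1/2}$ lies in $\mathcal P_n(\kappa)$. So Theorem~\ref{thm:upper} applies to the scaled systems uniformly in $\mu$.

\section{Conclusion}

We have studied how much quantum work can be replaced by classical work when a black-box linear system is solved with classical output. For $n\ge C_\gamma k^4$, and up to a factor $k^\gamma$ and logarithms, $k\le c_\gamma\sqrt\kappa$ exact products reduce the query complexity of positive definite systems from $n\kappa$ to $n\kappa/k$. For indefinite systems it stays at $n\kappa$ for all $k\le c_\gamma\kappa$.

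These are worst-case bounds for access through products and block-encodings. They do not restrict algorithms that read individual entries or exploit additional structure. We leave open whether the factor $k^\gamma\ln n$ can be removed, and what the tradeoff is when $n$ is smaller than $k^4$.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:psi}
Let $\Gamma\in\R^{k\times k}$ be positive definite. The sum of $|\ln\lambda|$ over its eigenvalues $\lambda\notin[1/2,2]$ is at most $4\Psi(\Gamma)$. Moreover, every $Z\in\R^{k\times r}$ satisfies
\[
\det(Z^T\Gamma Z)\ge2^{-r}\exp(-4\Psi(\Gamma))\det(Z^TZ).
\]
\end{lemma}

\begin{proof}
The function $\exp(x)-1-x$ is convex, vanishes at zero, and exceeds $|x|/4$ at $x=\pm\ln2$. It therefore exceeds $|x|/4$ whenever $|x|\ge\ln2$. This proves the first claim. The second follows from a QR factorization of $Z$ and interlacing.
\end{proof}

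\begin{lemma}\label{lem:wishart}
There is an absolute constant $C_0$ with the following property. If $w\ge4k$ and $G\in\R^{w\times k}$ has independent standard Gaussian entries, then
\[
\mathbb E\exp\big(w\Psi(G^TG/w)/4\big)\le\exp(C_0k^2).
\]
\end{lemma}

\begin{proof}
For real $v>k-1$, the Wishart distribution with $v$ degrees of freedom and mean $I$ has density \cite{Mui}
\[
S\mapsto c_v(\det S)^{-(k+1)/2}\exp(-v\Psi(S)/2),\qquad
c_v=\frac{(v/2)^{vk/2}\exp(-vk/2)}{\pi^{k(k-1)/4}\prod_{i=0}^{k-1}\mathsf G((v-i)/2)},
\]
where $\mathsf G$ is Euler's gamma function. The expectation therefore equals $c_w/c_{w/2}$. For $x\ge1$ and $0\le y\le x/2$, Stirling's formula gives, uniformly,
\[
\mathsf G(x-y)=x^{x-y-1/2}\exp\big(-x+\mathcal O(1+y)\big).
\]
Hence $c_v=(v/2)^{k(k+1)/4}\exp(\mathcal O(k^2))$ for $v\ge2k$, and the claim follows.
\end{proof}

The next lemma is a determinant estimate for resolvents, of the type developed in \cite{GK}. Its bound does not depend on $k$.

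\begin{lemma}\label{lem:resolvent}
Let $N\in\R^{k\times k}$ be nilpotent and suppose that $\sum_i\ln_+\sigma_i(N)\le\Lambda$. For complex $z$ with $|z|\le1/8$ and for $1\le r\le k$,
\[
\big\|\wedge^r(I-zN)^{-1}\big\|\le2^r\exp(3\Lambda).
\]
\end{lemma}

\begin{proof}
Split the singular value decomposition as $N=N'+N''$, where $N'$ contains the singular values larger than $2$. For $|z|\le1/4$, the matrix $R(z)=(I-zN'')^{-1}$ has norm at most $2$. Put
\[
T(z)=R(z)(I-zN)=I-zR(z)N'.
\]
Weyl's inequality gives $\sigma_i(T(z))\le1+\sigma_i(N')/2\le\max\{1,\sigma_i(N)\}$. So the product of any subset of the singular values of $T(z)$ is at most $\exp(\Lambda)$.

Since $N$ is nilpotent, $\det T(z)=\det R(z)$ has no zeros. Thus $\Lambda-\ln|\det T(z)|$ is a nonnegative harmonic function on $|z|<1/4$, with value $\Lambda$ at zero. By Harnack's inequality it is at most $3\Lambda$ for $|z|\le1/8$. On that disk,
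\[
\|\wedge^rT(z)^{-1}\|=\frac{\sigma_1(T(z))\cdots\sigma_{k-r}(T(z))}{|\det T(z)|}\le\exp(3\Lambda).
\]
Finally, $(I-zN)^{-1}=T(z)^{-1}R(z)$ and $\|\wedge^rR(z)\|\le2^r$.
\end{proof}

The last lemma discretizes the harmonic measure of a disk with two slits.

\begin{lemma}\label{lem:nodes}
Let $0<\theta<1$ and let $J\ge(2k+1)/\theta$ be an integer. There are real numbers $\varphi_1,\dots,\varphi_J$ with $\theta/2\le|\varphi_i|\le1$ and the following property. For every vector polynomial $p$ of degree at most $k$, the function $u=\ln_+\|p\|^2$ satisfies
\[
u(0)\le\frac1J\sum_{i=1}^Ju(\varphi_i)+2\theta\max_{|z|\le1}u(z).
\]
\end{lemma}

\begin{proof}
The map $\Phi(z)=2z/(1+z^2)$ sends the open unit disk conformally onto
\[
\Omega=\mathbb C\setminus\{x\in\R:|x|\ge1\}.
\]
Since $\theta\Omega\subset\Omega$, the function $\varphi(z)=\Phi^{-1}(\theta\Phi(z))$ maps the disk holomorphically into itself and fixes zero.

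If $|\cos t|>\theta$, then $\varphi$ has the real radial limit $\Phi^{-1}(\theta/\cos t)$ at angle $t$. This limit has absolute value at least $\theta/2$, because $|\Phi(x)|\le2|x|$ for real $x$. The other angles form a fraction $(2/\pi)\arcsin\theta\le\theta$ of the circle. Let $\varpi$ be the distribution of the radial limit when $t$ is uniform on $\{|\cos t|>\theta\}$. This distribution is symmetric and has no atoms.

Put $\bar u=\max_{|z|\le1}u(z)$. The function $u$ is continuous, nonnegative, and subharmonic. The sub-mean value inequality for $u\circ\varphi$ and bounded convergence give
\[
u(0)\le\int u\,d\varpi+\theta\bar u.
\]
Choose $\varphi_i$ in the support of $\varpi$ as a quantile of order $(i-1/2)/J$. On every interval, $\varpi$ and the uniform distribution on these nodes differ by at most $1/J$.

On the real line, $\|p\|^2$ is a real polynomial of degree at most $2k$. Hence, for $y\ge0$, the set $\{x\in\R:u(x)>y\}$ is a union of at most $2k+1$ intervals. Integrating over $y\in[0,\bar u]$ yields
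\[
\int u\,d\varpi\le\frac1J\sum_{i=1}^Ju(\varphi_i)+\frac{2k+1}J\,\bar u.
\]
Since $(2k+1)/J\le\theta$, the claim follows.
\end{proof}

\section*{Corrections}

\noindent\textbf{Corollary~\ref{cor:cost}.} The statement needs the additional assumption $\kappa\ge C_\gamma$. Under this assumption, its proof ends with the application of Theorem~\ref{thm:main}(i) using one unused product, and the later sentences about bounded $\kappa$ should be disregarded. The case $k=0$ with bounded $\kappa$ is not proved. No other result depends on this corollary.

\medskip
\noindent\textbf{Lemma~\ref{lem:classical}.} The definition of $g_t$ in the proof should read $g_t=(I-\Pi_t)y_t+\Pi_t\xi_t$.

\end{document}
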